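# Local Value Equivalence: Exact Performance Bounds from Near-Optimal Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model cannot be accurate in every respect, and the value equivalence (VE) principle asks only that it reproduce the $k$-step Bellman updates of a chosen set of functions. The known performance bound for approximately VE models depends on how well these functions cover the value function of *every* policy, however poor. We show that only near-optimal value functions need to be covered. If those of the $\eta$-optimal policies are covered with error $\delta$, and $B=2\delta/(1-\gamma^k)$, then the model's optimal policy loses at most
$$B+\tfrac{\gamma^k}{1-\gamma^k}\max\{B-\eta,0\}.$$
Once $\eta\ge B$, this is the guarantee that previously required covering all value functions. Optimized over $\eta$, our bound is the exact worst case for every discount factor, every order and every prescribed growth of the error with $\eta$. We also show that the number of functions a model must match is governed by the number $N$ of states with competing near-optimal actions. For order one and tolerance $\epsilon$, some set of at most $N+1$ functions guarantees a loss of at most $2\epsilon/(1-\gamma)$. In some environments, every set of $N-2$ functions permits a loss of nearly $2\epsilon/(1-\gamma)^2$.

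## 1 Introduction

In reinforcement learning (RL), an agent must discover rewarding behavior from experience [Sutton and Barto, 2018]. A model-based agent does so by fitting a simulator of its environment and planning inside it. Such a simulator is rarely exact, so it matters which of its errors can harm the resulting policy.

The value equivalence (VE) principle answers this question in terms of Bellman operators: a model should update a chosen set of functions as the environment does [Grimm et al., 2020, 2021]. Grimm et al. [2022] allowed these updates to be inexact, calling the result approximate value equivalence (AVE). Their main theorem bounds the loss of planning with an AVE model by the effective horizon times the error with which the chosen functions cover *all* value functions. This is a demanding requirement. It can take as many functions as there are states, and one poorly covered policy spoils the bound even if no model in the class would select it. At the other extreme, accuracy on the optimal value function alone suffices for one-step updates, but the bound then grows with the square of the horizon [Bozkurt et al., 2024].

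In this work we determine exactly how much coverage a given guarantee requires. We measure coverage only on a *cap* of near-optimal value functions (Definition 2). The obstacle is that the model's optimal policy is not known in advance to be near-optimal. We overcome it by showing that every policy can be *truncated* to one that is (Proposition 2), and that the model's accuracy on the truncation controls the loss of the original.

This gives a bound for the same models and policies as in Grimm et al. [2022] (Theorem 1). It is never larger than theirs and can be smaller by an arbitrary factor (Proposition 4). The two earlier bounds follow from its extreme cases, and it is attained with equality throughout the range between them (Theorem 2). We then show that the set of policies can be localized too (Proposition 3), and we count the functions needed for a loss linear in the horizon (Theorem 3).

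## 2 Background

The environment is a Markov decision process (MDP) $\langle\mathcal S,\mathcal A,r,p,\gamma\rangle$ with finite $\mathcal S$ and $\mathcal A$ and $\gamma\in(0,1)$ [Puterman, 1994]. We write $\Pi_{\rm all}$ for the set of stationary stochastic policies. A policy $\pi$ has transition matrix $P_\pi$, Bellman operator $\mathcal T_\pi v=r_\pi+\gamma P_\pi v$ and value function $v_\pi$. The set of all value functions is $\mathbb V_{\rm all}$. Inequalities between functions are pointwise, $\|\cdot\|$ is the $\ell_\infty$-norm, and $y_+=\max\{y,0\}$.

Fix an optimal policy $\pi_*$ with value $v_*$. The *loss* of a policy and the *gap* of an action are
$$\ell(\pi)\equiv\|v_*-v_\pi\|,\qquad g(s,a)\equiv v_*(s)-r(s,a)-\gamma\sum_{s'}p(s'|s,a)v_*(s')\ge0 .$$

A model $\tilde m=(\tilde r,\tilde p)$ is an MDP with the same states, actions and discount. Its quantities carry a tilde, and $\tilde\pi_*$ denotes any of its optimal policies. Let $\mathbb M$ be the set of all models and let $\mathcal M\subseteq\mathbb M$. Given an order $k\ge1$, a set of policies $\Pi$, a nonempty set $\mathcal V$ of functions on $\mathcal S$ and a tolerance $\epsilon\in[0,\infty)$, the AVE class is
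$$\mathcal M^k(\Pi,\mathcal V;\epsilon)\equiv\{\tilde m\in\mathcal M:\ \|\tilde{\mathcal T}_\pi^kv-\mathcal T^k_\pi v\|\le\epsilon\ \ \forall\pi\in\Pi,\ \forall v\in\mathcal V\}.$$
Throughout, we abbreviate $\lambda\equiv\gamma^k$.

Following Grimm et al. [2022], let $c\text{-vspan}(\mathcal V)$ consist of the finite combinations $\sum_i\alpha_iv_i$ of elements of $\mathcal V$ with $\sum_i\alpha_i=1$ and $\sum_i|\alpha_i|\le c$. For $c=1$ this is the convex hull. Let $\beta(\mathcal V\|\mathcal V')\equiv\sup_{v'\in\mathcal V'}\inf_{v\in\mathcal V}\|v-v'\|$. Their Theorem 2 states that every $\tilde m\in\mathcal M^k(\Pi_{\rm all},\mathcal V;\epsilon)$ satisfies
$$\ell(\tilde\pi_*)\le\frac{2\bar\rho}{1-\lambda},\qquad \bar\rho\equiv\inf_{c\ge1}\big(c\epsilon+2\lambda\,\beta(c\text{-vspan}(\mathcal V)\,\|\,\mathbb V_{\rm all})\big).\tag{1}$$
In the same notation, the sup-norm case of Bozkurt et al. [2024, Theorem 2, part 2] states that every $\tilde m\in\mathcal M^1(\Pi_{\rm all},\{v_*\};\epsilon)$ satisfies
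$$\ell(\tilde\pi_*)\le\frac{2\epsilon}{(1-\gamma)^2}.\tag{2}$$
These are the bounds we improve. Our proofs use neither.

## 3 Local value equivalence

Eq. 1 summarizes a function set by one number. We first assign an error to each function separately.

**Definition 1. (Coverage Error)** *The coverage error of a function $v$ is*
$$\rho(v)\equiv\inf_{c\ge1}\big(c\epsilon+2\lambda\,\beta(c\text{-vspan}(\mathcal V)\,\|\,\{v\})\big).$$

Its role is given by the following property, which combines Propositions 4 and 6 of Grimm et al. [2022]. Proofs not given in the main text appear in Appendix A.1.

**Property 1.** *For any $\tilde m\in\mathcal M^k(\Pi,\mathcal V;\epsilon)$, $\pi\in\Pi$ and function $v$, we have $\|\tilde{\mathcal T}^k_\pi v-\mathcal T^k_\pi v\|\le\rho(v)$.*

We next track how this error grows as we move away from $v_*$.

**Definition 2. (Cap and Profile)** *An action $a$ is admissible at $s$ if $g(s,a)\le2\rho(v_*)/(1-\lambda)$. A policy is admissible if it uses only admissible actions. For $\eta\ge0$, the cap of radius $\eta$ and its error are*
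$$\mathbb V_\eta\equiv\{v_\pi:\pi\text{ is admissible and }\ell(\pi)\le\eta\},\qquad \rho_\eta\equiv\sup_{v\in\mathbb V_\eta}\rho(v).$$
*We call $\eta\mapsto\rho_\eta$ the profile of the AVE class.*

Like $\bar\rho$, the profile depends on the environment and on $(\mathcal V,k,\epsilon)$, but not on the model that is eventually learned.

**Property 2.** *For any $0\le\eta\le\eta'$, we have $\epsilon\le\rho(v_*)=\rho_0\le\rho_\eta\le\rho_{\eta'}\le\bar\rho<\infty$.*

## 4 Bounding the loss from the cap

A cap omits policies that use large-gap actions, and policies whose small gaps accumulate into a large loss. We treat the two omissions in turn and then combine the results.

### 4.1 Action gaps

The usual analysis tests the model on the true value function of $\tilde\pi_*$. We can instead test it on any function that the Bellman operator of $\tilde\pi_*$ does not increase.

**Proposition 1.** *For any $\tilde m\in\mathcal M^k(\Pi_{\rm all},\mathcal V;\epsilon)$ and any function $u$ with $\mathcal T_{\tilde\pi_*}u\le u$, we have*
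$$\mathcal T^k_{\tilde\pi_*}u\ \ge\ v_*-\frac{\rho(v_*)+\rho(u)}{1-\lambda}.$$

The choice $u=v_*$ is always available, and it justifies the first omission.

**Corollary 1.** *Every optimal policy of every $\tilde m\in\mathcal M^k(\Pi_{\rm all},\mathcal V;\epsilon)$ is admissible.*

### 4.2 Truncated policies

To get more from Proposition 1, we want $u$ as close to $v_{\tilde\pi_*}$ as the cap permits. Suppose that an agent following $\pi$ may stop at any state $s$ and collect $v_*(s)-\eta$. The value of this stopping problem turns out to be the value of an ordinary policy.

**Proposition 2.** *For any $\pi\in\Pi_{\rm all}$ and $\eta\ge0$, the equation*
$$u=\max\{v_*-\eta,\ \mathcal T_\pi u\}\tag{3}$$
*has a unique solution. It is the value function of a policy with loss at most $\eta$ that, at each state, is a mixture of $\pi$ and $\pi_*$. In particular, $u\in\mathbb V_\eta$ whenever $\pi$ is admissible.*

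We call this mixture the *truncation* of $\pi$. It follows $\pi$ where it can, and elsewhere uses just enough of $\pi_*$ to hold its loss at $\eta$.

### 4.3 Unifying results

Testing the model on the truncation of its own optimal policy gives our main result.

**Theorem 1.** *For any $\tilde m\in\mathcal M^k(\Pi_{\rm all},\mathcal V;\epsilon)$ and any optimal policy $\tilde\pi_*$ of $\tilde m$,*
$$\|v_*-v_{\tilde\pi_*}\|\le\inf_{\eta\ge0}\Big[B_\eta+\frac{\gamma^k}{1-\gamma^k}\,(B_\eta-\eta)_+\Big],\qquad B_\eta\equiv\frac{\rho_0+\rho_\eta}{1-\gamma^k}.\tag{4}$$

*Proof.* Fix $\eta$, write $\pi=\tilde\pi_*$, and let $u$ solve Eq. 3. By Corollary 1 and Proposition 2, $u\in\mathbb V_\eta$, so $\rho(u)\le\rho_\eta$. Since $\mathcal T_\pi u\le u$, Proposition 1 gives
$$\mathcal T^k_\pi u\ge v_*-B_\eta.\tag{5}$$
Iterating $\mathcal T_\pi u\le u$ also shows that $w\equiv u-v_\pi\ge0$. If $w=0$, then $\mathcal T^k_\pi u=v_\pi$ and Eq. 5 gives $\ell(\pi)\le B_\eta$.

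Otherwise, choose $s$ with $w(s)=\|w\|>0$. If $u(s)=\mathcal T_\pi u(s)$, then $w(s)=\gamma P_\pi w(s)\le\gamma\|w\|$, which is impossible. Hence $u(s)=v_*(s)-\eta$, and Eq. 5 yields
$$\|w\|=\big(u(s)-\mathcal T^k_\pi u(s)\big)+\big(\mathcal T^k_\pi u(s)-\mathcal T^k_\pi v_\pi(s)\big)\le B_\eta-\eta+\lambda\|w\|.$$
Therefore
$$\ell(\pi)\le\|v_*-u\|+\|w\|\le\eta+\frac{B_\eta-\eta}{1-\lambda}=B_\eta+\frac{\lambda}{1-\lambda}(B_\eta-\eta).$$
In both cases the loss is at most the bracket in Eq. 4. $\square$

The two terms of Eq. 4 pull in opposite directions. A wider cap is harder to cover, which raises $B_\eta$. A cap whose radius falls short of $B_\eta$ incurs a second horizon factor, but only on the shortfall.

## 5 Bounds on model performance

Particular choices of the radius give bounds of a familiar form.

**Corollary 2.** *Let $\tilde m\in\mathcal M^k(\Pi_{\rm all},\mathcal V;\epsilon)$.*

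1. *For any $\eta$ with $B_\eta\le\eta$,*
$$\ell(\tilde\pi_*)\le B_\eta\le\frac{2}{1-\lambda}\inf_{c\ge1}\big(c\epsilon+2\lambda\,\beta(c\text{-vspan}(\mathcal V)\,\|\,\mathbb V_\eta)\big).$$
*The radius $\eta=2\bar\rho/(1-\lambda)$ always qualifies.*
2. *We have $\ell(\tilde\pi_*)\le2\rho(v_*)/(1-\lambda)^2$.*

The first part is Eq. 1 with $\mathbb V_{\rm all}$ replaced by a cap no wider than the guarantee being sought. The second extends Eq. 2 to all orders and function sets.

We now show that nothing more can be extracted from the profile. For a nondecreasing $\phi:[0,\infty)\to[\epsilon,\infty]$ with $\phi(0)<\infty$, let $\Lambda(\phi)$ be the right-hand side of Eq. 4 with $\phi(0)$ and $\phi(\eta)$ in place of $\rho_0$ and $\rho_\eta$.

**Theorem 2.** *Fix $\gamma$, $k$, $\epsilon$ and any such $\phi$. Consider all environments and sets $\mathcal V$ with $\rho_\eta\le\phi(\eta)$ for every $\eta$. The largest loss of an optimal policy of a model in $\mathbb M^k(\Pi_{\rm all},\mathcal V;\epsilon)$ is exactly $\Lambda(\phi)$. It is attained by a deterministic environment with $4k$ states and two actions, with $|\mathcal V|\le4$.*

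A constant $\phi$ shows that Eq. 1 is tight in terms of $\bar\rho$, so any improvement has to use finer information. Next, let $\phi=\delta$ on $[0,\eta]$ and $\phi=\infty$ afterwards, so that nothing is assumed outside one cap. The worst-case loss is then $2\delta/(1-\lambda)^2$ at $\eta=0$. It falls *linearly* in $\eta$ until it reaches $2\delta/(1-\lambda)$ at $\eta=2\delta/(1-\lambda)$, and is constant from there on. The condition on the radius in Corollary 2 is therefore sharp.

So far the model has been constrained under all policies. Beyond the critical radius this is also unnecessary.

**Proposition 3.** *Let $\Pi_\eta\equiv\{\pi:\ell(\pi)\le\eta\}$ and $B'\equiv\big(\rho(v_*)+\sup_{\pi\in\Pi_\eta}\rho(v_\pi)\big)/(1-\lambda)$. If $B'<\eta$, then $\ell(\tilde\pi_*)\le B'$ for every $\tilde m\in\mathcal M^k(\Pi_\eta,\mathcal V;\epsilon)$.*

Here $\tilde\pi_*$ is still chosen among all policies, including those on which the model is unconstrained. Thus $\Pi_{\rm all}$ may be replaced by $\Pi_\eta$ both in the hypothesis of Eq. 1 and in the value functions it covers, whenever the resulting bound is below $\eta$.

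## 6 Trade-offs between function set size and horizon

An agent with limited capacity would like to match few functions. In this section we fix $\epsilon>0$ and ask how many are needed to guarantee the loss
$$B\equiv\frac{2\epsilon}{1-\lambda},$$
which is the smallest value that Eq. 1 can take. We begin with an environment that separates Eq. 4 from Eq. 1.

**Proposition 4.** *Suppose $B<1$. For every $n\ge2$ there is an environment with $n$ states and two actions in which:*

1. *Eq. 4 gives the bound $B$ for a set of two value functions;*
2. *the bound in Eq. 1 is at least $\frac{2\lambda}{(1-\lambda)(1-\gamma)}$ for every $\mathcal V$ with $|\mathcal V|\le n-1$.*

The first bound vanishes with $\epsilon$ and the second does not. For $\lambda>1/3$, the second exceeds the loss of the worst policy in this environment.

For a general count, call a state *contested* if it has two actions of gap at most $B$ that differ in reward or in next-state distribution.

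**Theorem 3.**

1. *In any environment with $N$ contested states there is a set $\mathcal V$ of at most $N+1$ functions, each within $NB$ of $v_*$, such that $\ell(\tilde\pi_*)\le B$ for all $\tilde m\in\mathcal M^k(\Pi_{\rm all},\mathcal V;\epsilon)$.*
2. *For any $N\ge3$ and $\theta\in(0,1)$ there is an environment with $N$ contested states such that, for every $\mathcal V$ with $k|\mathcal V|\le N-2$, some $\tilde m\in\mathbb M^k(\Pi_{\rm all},\mathcal V;\epsilon)$ has an optimal policy with loss at least $\theta B/(1-\lambda)$.*

By Corollary 2, the single function $v_*$ already guarantees $B/(1-\lambda)$. For $k=1$ the worst case therefore changes abruptly. Even the best $N-2$ functions can be almost no better than $v_*$ alone, while $N+1$ functions remove a full horizon factor. The number of uncontested states plays no role.

## 7 Related work

Our starting point is Grimm et al. [2022], from whom we take the AVE classes, the constrained span and the distance $\beta$. They bound the loss by first bounding the model's error on the value of every policy, a step that Theorem 1 avoids. Value-aware model learning [Farahmand et al., 2017] studies how to fit models under related objectives.

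The closest other bounds are those of Bozkurt et al. [2024], who work with one-step operators and also treat weighted norms and unbounded costs. Besides Eq. 2, they bound the loss by $2/(1-\gamma)$ times the model's Bellman error at its own optimal value function; see also Ávila Pires and Szepesvári [2016]. That test function varies with the model, whereas our caps are fixed for the whole class. Lobel and Parr [2024] give a tight simulation lemma under $\ell_1$ transition error, which need not be small for an AVE model. Ariq and Ahmad [2026] analyze errors in ranking pairs of policies through occupancy-weighted residuals. For state aggregation, Petrik and Subramanian [2014] save a horizon factor by switching to a robust planner, while we leave the planner unchanged.

Several of our tools have precedents:

- Measuring complexity only near the optimum, at a self-consistent radius, is the idea behind local Rademacher complexities [Bartlett et al., 2005].
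- Discarding large-gap actions goes back to MacQueen [1967].
- Stopping problems have been used in place of policy evaluation by Yu and Bertsekas [2015].
- The path in Proposition 3 uses the policy mixtures of Kakade and Langford [2002].
- Theorem 3 uses a dimension count from Dadashi et al. [2019], the maximum-volume argument behind barycentric spanners [Awerbuch and Kleinberg, 2004], and a Radon-type partition.

To our knowledge, the use of truncation to control model error and the exact characterization in Theorems 1 and 2 are new.

## 8 Conclusion and future work

We showed that the planning loss of an AVE model is controlled by the coverage of near-optimal value functions, and we found the exact worst-case loss for every coverage profile. Several questions remain. For $k>1$, the two counts in Theorem 3 differ by a factor of about $k$. Its lower bound uses many actions, and fewer functions may suffice when actions are few. Finally, the cap, like $\mathbb V_{\rm all}$, is unknown to the agent, and we have not given a procedure for learning it.

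## A Appendix

### A.1 Proofs

Each remaining statement is recalled before its proof. We repeatedly use the following fact, valid in any MDP for any constant $a$:
$$\mathcal T^k_\pi v\le v+a\implies v_\pi\le v+\frac a{1-\lambda},\qquad \mathcal T^k_\pi v\ge v-a\implies v_\pi\ge v-\frac a{1-\lambda}.\tag{6}$$
It follows by iteration, since $\mathcal T^k_\pi$ is monotone and $\mathcal T^k_\pi(v+a)=\mathcal T^k_\pi v+\lambda a$.

**Property 1.** *For $\tilde m\in\mathcal M^k(\Pi,\mathcal V;\epsilon)$ and $\pi\in\Pi$, we have $\|\tilde{\mathcal T}^k_\pi v-\mathcal T^k_\pi v\|\le\rho(v)$.*

*Proof.* The map $E=\tilde{\mathcal T}^k_\pi-\mathcal T^k_\pi$ is affine and $2\lambda$-Lipschitz. If $f=\sum_i\alpha_iv_i\in c\text{-vspan}(\mathcal V)$, then $Ef=\sum_i\alpha_iEv_i$, so $\|Ef\|\le c\epsilon$. Hence $\|Ev\|\le c\epsilon+2\lambda\|v-f\|$. Take the infimum over $f$ and $c$. $\square$

**Property 2.** *For $0\le\eta\le\eta'$, we have $\epsilon\le\rho(v_*)=\rho_0\le\rho_\eta\le\rho_{\eta'}\le\bar\rho<\infty$.*

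*Proof.* The first inequality holds because $c\ge1$. The actions of $\pi_*$ have gap zero, so $\mathbb V_0=\{v_*\}$. The caps are nested subsets of $\mathbb V_{\rm all}$, and $\rho(v)\le\bar\rho$ for each $v\in\mathbb V_{\rm all}$. Finally, $\bar\rho$ is finite because $\mathbb V_{\rm all}$ is bounded and $\mathcal V$ is nonempty. $\square$

**Proposition 1.** *If $\tilde m\in\mathcal M^k(\Pi_{\rm all},\mathcal V;\epsilon)$ and $\mathcal T_{\tilde\pi_*}u\le u$, then $\mathcal T^k_{\tilde\pi_*}u\ge v_*-(\rho(v_*)+\rho(u))/(1-\lambda)$.*

*Proof.* Write $\pi=\tilde\pi_*$. Property 1 gives $\tilde{\mathcal T}^k_{\pi_*}v_*\ge v_*-\rho(v_*)$. By the optimality of $\pi$ in the model and Eq. 6,
$$\tilde v_\pi\ge\tilde v_{\pi_*}\ge v_*-\frac{\rho(v_*)}{1-\lambda}.$$
Property 1 also gives $\tilde{\mathcal T}^k_\pi u\le\mathcal T^k_\pi u+\rho(u)\le u+\rho(u)$, so $\tilde v_\pi\le u+\rho(u)/(1-\lambda)$ by Eq. 6. Applying $\tilde{\mathcal T}^k_\pi$ to both sides,
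$$\tilde v_\pi\le\tilde{\mathcal T}^k_\pi u+\frac{\lambda\rho(u)}{1-\lambda}\le\mathcal T^k_\pi u+\frac{\rho(u)}{1-\lambda}.$$
The two displays together give the claim. $\square$

**Corollary 1.** *Every optimal policy of every $\tilde m\in\mathcal M^k(\Pi_{\rm all},\mathcal V;\epsilon)$ is admissible.*

*Proof.* Suppose an optimal policy of $\tilde m$ uses $a$ at $s$. Then $a$ is greedy for the model's optimal value function, so some deterministic optimal policy $\pi$ of $\tilde m$ has $\pi(s)=a$. Since $\mathcal T_\pi v_*\le v_*$, we have $\mathcal T^k_\pi v_*\le\mathcal T_\pi v_*$. Proposition 1 with $u=v_*$ gives
$$g(s,a)=v_*(s)-\mathcal T_\pi v_*(s)\le v_*(s)-\mathcal T^k_\pi v_*(s)\le\frac{2\rho(v_*)}{1-\lambda}.\qquad\square$$

**Proposition 2.** *Eq. 3 has a unique solution, which is the value function of a state-wise mixture of $\pi$ and $\pi_*$ with loss at most $\eta$. It lies in $\mathbb V_\eta$ if $\pi$ is admissible.*

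*Proof.* The right-hand side of Eq. 3 is a $\gamma$-contraction in $u$, so there is a unique solution. It satisfies $u\ge v_*-\eta$ and $u\ge\mathcal T_\pi u$.

If $\mathcal T_\pi u(s)=u(s)$, set $\omega(s)=0$. Otherwise $u(s)=v_*(s)-\eta$, and
$$\mathcal T_\pi u(s)<u(s)\le v_*(s)-\gamma\eta=\mathcal T_{\pi_*}[v_*-\eta](s)\le\mathcal T_{\pi_*}u(s).$$
We can then choose $\omega(s)\in(0,1]$ with $(1-\omega(s))\mathcal T_\pi u(s)+\omega(s)\mathcal T_{\pi_*}u(s)=u(s)$.

The policy $\pi'(\cdot|s)=(1-\omega(s))\pi(\cdot|s)+\omega(s)\pi_*(\cdot|s)$ satisfies $\mathcal T_{\pi'}u=u$. Hence $v_{\pi'}=u$ and $\ell(\pi')\le\eta$. It uses only actions of $\pi$ and $\pi_*$, so it is admissible when $\pi$ is. $\square$

**Corollary 2.** *If $B_\eta\le\eta$, then $\ell(\tilde\pi_*)\le B_\eta$, which is at most the bound in Eq. 1 with $\mathbb V_\eta$ in place of $\mathbb V_{\rm all}$. The radius $2\bar\rho/(1-\lambda)$ qualifies. Moreover, $\ell(\tilde\pi_*)\le2\rho(v_*)/(1-\lambda)^2$.*

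*Proof.* If $B_\eta\le\eta$, the second term in Eq. 4 vanishes. For every $c\ge1$ we have $\rho_0\le\rho_\eta\le c\epsilon+2\lambda\beta(c\text{-vspan}(\mathcal V)\|\mathbb V_\eta)$, which bounds $B_\eta$ as claimed. Property 2 gives $B_\eta\le2\bar\rho/(1-\lambda)$ for all $\eta$, so that radius qualifies. The last claim is the term $\eta=0$ of Eq. 4. $\square$

Both of our lower bounds are built at order one and then transferred to order $k$. Take a *base* MDP with states $\mathcal X$ and discount $\lambda$. Its *delayed* MDP has states $\mathcal X\times\{0,\dots,k-1\}$, discount $\gamma$ and the following dynamics:

- At $(s,0)$, action $a$ earns $r(s,a)$ and leads to $(s',k-1)$ with $s'\sim p(\cdot|s,a)$.
- At $(s,j)$ with $j\ge1$, every action earns $0$ and leads to $(s,j-1)$.

A delayed policy $\pi$ induces the base policy $\pi^\circ(\cdot|s)=\pi(\cdot|(s,0))$. A function $v$ on the delayed states has $k$ *slices* $v^{[j]}(s)=\gamma^{-j}v(s,j)$. The *lift* of a base function $f$ is the function whose slices all equal $f$. Lifting is linear and preserves the norm.

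**Lemma 1.** *The value function of $\pi$ is the lift of that of $\pi^\circ$. Hence $\ell(\pi)=\ell(\pi^\circ)$, and $\pi$ is optimal exactly when $\pi^\circ$ is. If a base model is order-one AVE with tolerance $\epsilon$ for all policies and all slices of functions in $\mathcal V$, then its delayed model lies in $\mathbb M^k(\Pi_{\rm all},\mathcal V;\epsilon)$.*

*Proof.* In $k$ steps from $(s,j)$ the process makes exactly one base transition, at time $j$, and ends in layer $j$. Thus
$$\mathcal T^k_\pi v(s,j)=\gamma^jr_{\pi^\circ}(s)+\lambda\sum_{s'}P_{\pi^\circ}(s'|s)\,v(s',j)=\gamma^j\,\mathcal T_{\pi^\circ}v^{[j]}(s).$$
The lift of $v_{\pi^\circ}$ is therefore the fixed point of $\mathcal T^k_\pi$. The same identity holds in the model. Subtracting the two identities and using $\gamma^j\le1$ proves the last claim. $\square$

**Theorem 2.** *The largest loss compatible with $\rho_\eta\le\phi(\eta)$ for all $\eta$ is $\Lambda(\phi)$. It is attained by a deterministic environment with $4k$ states and two actions, with $|\mathcal V|\le4$.*

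*Proof.* The bracket in Eq. 4 is increasing in $B_\eta$, so Theorem 1 gives the upper bound. For the lower bound, write
$$L=\Lambda(\phi)<\infty,\qquad\phi_0=\phi(0),\qquad\tau=(1-\lambda)^2L-\phi_0,\qquad e(t)=\tau+\lambda(1-\lambda)t.$$

*Step 1: an inequality for $L$.* Fix $t\in[0,L]$ and let $b=(\phi_0+\phi(t))/(1-\lambda)$. If $b<t$, the definition of $\Lambda$ gives $L\le b<t$, a contradiction. So $b\ge t$, and the definition gives $L\le(b-\lambda t)/(1-\lambda)$. This rearranges to $e(t)\le\phi(t)$. Since also $e(t)\ge-\phi_0$,
$$|e(t)|\le\phi(t)\qquad\text{for all }t\in[0,L].\tag{7}$$

*Step 2: the environment and the model.* The base MDPs have states $x,x',z,z'$ and two actions, *good* and *bad*, which differ only at $x$.

| State and action | Environment: reward, next state | Model: reward, next state |
|---|---|---|
| $x$, bad | $-(1-\lambda)L,\ \ x$ | $-(1-\lambda)L+\tau,\ \ x'$ |
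| $x'$, either | $0,\ \ x$ | $\tau,\ \ x'$ |
| $x$, good | $0,\ \ z$ | $-\phi_0,\ \ z'$ |
| $z$ or $z'$, either | $0,\ \ z$ | $-\phi_0,\ \ z'$ |

In the environment $v_*=0$. Writing $\mathbf 1_s$ for the indicator of $s$, every value function has the form
$$v^t=-t\,\mathbf 1_x-\lambda t\,\mathbf 1_{x'},$$
where $t\in[0,L]$ is the loss of the policy. Always choosing the bad action gives $t=L$.

In the model, the good action at $x$ has value $-\phi_0/(1-\lambda)$. The bad action has value $-(1-\lambda)L+\tau/(1-\lambda)=-\phi_0/(1-\lambda)$. The policy with loss $L$ is therefore optimal in the model.

*Step 3: the function set.* For any $\pi$ and $v$, each entry of $\tilde{\mathcal T}_\pi v-\mathcal T_\pi v$ is a convex combination of
$$E_1(v)=\tau+\lambda\big(v(x')-v(x)\big)\quad\text{and}\quad E_2(v)=-\phi_0+\lambda\big(v(z')-v(z)\big).$$
Note that $E_1(v^t)=e(t)$ and $E_2(v^t)=-\phi_0$. Let $\sigma(y)=\operatorname{sign}(y)(|y|-\epsilon)_+$ and define
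$$f_t=v^t+\frac{\sigma(e(t))}{2\lambda}(\mathbf 1_x-\mathbf 1_{x'})+\frac{\sigma(-\phi_0)}{2\lambda}(\mathbf 1_z-\mathbf 1_{z'}).$$
Then $E_1(f_t)=e(t)-\sigma(e(t))$ and $E_2(f_t)=-\phi_0-\sigma(-\phi_0)$, and both lie in $[-\epsilon,\epsilon]$. So the model is order-one AVE with tolerance $\epsilon$ on every $f_t$.

The curve $t\mapsto f_t$ on $[0,L]$ is continuous and consists of at most three line segments. Let $\mathcal V$ consist of the lifts of their at most four endpoints. By Lemma 1, the delayed model lies in $\mathbb M^k(\Pi_{\rm all},\mathcal V;\epsilon)$ and has an optimal policy with loss $L$.

*Step 4: the profile.* A delayed policy with loss $t$ has the lift of $v^t$ as its value function, and the lift of $f_t$ lies in $1\text{-vspan}(\mathcal V)$. The coverage error of this value function is therefore at most
$$\epsilon+2\lambda\|f_t-v^t\|=\max\{\epsilon,\ |e(t)|,\ \phi_0\}\le\phi(t),$$
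by Eq. 7. Since $\phi$ is nondecreasing, $\rho_\eta\le\phi(\eta)$ for every $\eta$. $\square$

The tie in Step 2 is inessential. For $0\le L'<L$, replace $(1-\lambda)L$ by $(1-\lambda)L'$ in both columns of the table, keeping $\tau$ and $\mathcal V$. The bad action becomes strictly optimal in the model and has loss $L'$, and Steps 3 and 4 still apply.

**Proposition 3.** *If $B'<\eta$, then $\ell(\tilde\pi_*)\le B'$ for every $\tilde m\in\mathcal M^k(\Pi_\eta,\mathcal V;\epsilon)$.*

*Proof.* For $\pi\in\Pi_\eta$, Property 1 and Eq. 6 give $\|\tilde v_\pi-v_\pi\|\le\rho(v_\pi)/(1-\lambda)$. Applying this to both $\pi$ and $\pi_*$ shows that
$$\ell(\pi)\le\eta\ \text{ and }\ \tilde v_\pi\ge\tilde v_{\pi_*}\implies\ell(\pi)\le B'.\tag{8}$$

Run policy iteration in the model from $\pi_0=\pi_*$. It reaches a model-optimal policy $\pi_n$ in finitely many steps. Set $\pi_{n+1}=\tilde\pi_*$. For every $i\le n$ we have $\tilde{\mathcal T}_{\pi_{i+1}}\tilde v_{\pi_i}\ge\tilde v_{\pi_i}$. Each mixture $\pi=(1-t)\pi_i+t\pi_{i+1}$ with $t\in[0,1]$ then satisfies $\tilde{\mathcal T}_\pi\tilde v_{\pi_i}\ge\tilde v_{\pi_i}$, and so $\tilde v_\pi\ge\tilde v_{\pi_i}\ge\tilde v_{\pi_*}$.

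These mixtures form a continuous path from $\pi_*$ to $\tilde\pi_*$. Along it the loss is continuous, starts at $0$ and, by Eq. 8, avoids the nonempty interval $(B',\eta]$. It therefore never exceeds $B'$. $\square$

**Proposition 4.** *If $B<1$, there is an $n$-state environment in which Eq. 4 gives $B$ with two value functions, while Eq. 1 gives at least $2\lambda/((1-\lambda)(1-\gamma))$ whenever $|\mathcal V|\le n-1$.*

*Proof.* Let the states be $1,\dots,n$, and let both actions leave the state unchanged. The first action earns $0$. The second earns $-B$ at state $1$ and $-1$ elsewhere. Then $v_*=0$ and
$$\mathbb V_{\rm all}=\Big[-\tfrac B{1-\gamma},0\Big]\times\Big[-\tfrac1{1-\gamma},0\Big]^{n-1}.$$

For the first claim take $\mathcal V=\{0,-B\mathbf 1_1\}$. Then $\rho_0=\epsilon$, so the second action is admissible only at state $1$. The cap $\mathbb V_B$ is thus the convex hull of $\mathcal V$, and $\rho_B=\epsilon$. Eq. 4 with $\eta=B$ gives $B$.

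For the second claim, let $|\mathcal V|\le n-1$ and restrict all functions to the states $2,\dots,n$. The affine hull of $\mathcal V$ has dimension at most $n-2$, so it lies in a hyperplane $\{y\in\mathbb R^{n-1}:a\cdot y=b\}$ with $\|a\|_1=1$. As $y$ ranges over the restricted value functions, $a\cdot y$ fills an interval of length $1/(1-\gamma)$. Some value function is therefore at distance at least $1/(2(1-\gamma))$ from every $c\text{-vspan}(\mathcal V)$. Hence $\bar\rho\ge\lambda/(1-\gamma)$. $\square$

**Theorem 3.** *With $N$ contested states, some set of at most $N+1$ functions within $NB$ of $v_*$ guarantees loss at most $B$. For each $N\ge3$ and $\theta\in(0,1)$ there is such an environment in which every $\mathcal V$ with $k|\mathcal V|\le N-2$ permits loss at least $\theta B/(1-\lambda)$.*

*Proof of part 1.* Let $K$ be the set of value functions of policies that have loss at most $B$ and use only actions of gap at most $B$. This set is compact and contains $v_*$. For any such policy,
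$$(I-\gamma P_{\pi_*})(v_\pi-v_*)=\mathcal T_\pi v_\pi-\mathcal T_{\pi_*}v_\pi ,$$
and the right-hand side vanishes at uncontested states. Since $I-\gamma P_{\pi_*}$ is invertible, $K$ has affine dimension $d\le N$. If $d=0$, take $\mathcal V=\{v_*\}$.

Otherwise choose $u_0,\dots,u_d\in K$ spanning a simplex of maximal volume, and take
$$\mathcal V=\{f_0,\dots,f_d\},\qquad f_i=\sum_{j=0}^du_j-d\,u_i .$$
Write $v\in K$ as $\sum_i\alpha_iu_i$ with $\sum_i\alpha_i=1$. Replacing $u_i$ by $v$ multiplies the volume by $|\alpha_i|$, so $|\alpha_i|\le1$. The weights $(1-\alpha_i)/d$ are therefore nonnegative and sum to one, and $\sum_i\frac{1-\alpha_i}df_i=v$. Moreover,
$$v_*-f_i=\sum_{j\ne i}(v_*-u_j)-(d-1)(v_*-u_i)$$
has entries in $[-(d-1)B,\ dB]$, so $\|v_*-f_i\|\le NB$.

In both cases $K\subseteq1\text{-vspan}(\mathcal V)$, so $\rho=\epsilon$ on $K$. The admissible actions are then exactly those of gap at most $B$, which gives $\mathbb V_B=K$ and $\rho_B=\epsilon$. Theorem 1 with $\eta=B$ yields $\ell(\tilde\pi_*)\le B$.

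*Proof of part 2.* Increasing $\theta$ only strengthens the claim, so assume $\theta\ge\lambda$. Fix an integer $M\ge N/(1-\theta)$ and set
$$G=2\epsilon+\lambda\theta B=(1-\lambda+\lambda\theta)B\in[\theta B,B].$$

The base environment has $N$ states. The action *stay* earns $0$ and leaves the state unchanged. For each distribution $\mu$ whose probabilities are multiples of $1/M$, there is a *jump* action that earns $-G$ and draws the next state from $\mu$. Then $v_*=0$ and every jump has gap $G$. In the delayed environment, exactly the $N$ states $(s,0)$ are contested.

Let $k|\mathcal V|\le N-2$. The slices of the functions in $\mathcal V$, together with the constant function, are at most $N-1$ vectors in $\mathbb R^N$. Choose a nonzero $y$ orthogonal to all of them. After scaling, $y=\nu_+-\nu_-$ for probability distributions with disjoint supports. Let $U$ be the support of $\nu_-$.

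Round each entry of $\theta\nu_-$ up to a multiple of $1/M$. The total is at most $\theta+N/M\le1$. Placing the remaining mass on one state of $U$ gives a jump distribution $\mu\ge\theta\nu_-$ supported on $U$. Thus $\mu+\theta y$ is a distribution with mass $\theta$ outside $U$.

Define the base model by the following changes to the environment:

- From states in $U$, the jump $\mu$ earns $-G+\epsilon$ and draws the next state from $\mu+\theta y$.
- Every other state–jump pair earns $-G-\epsilon$.
- Staying earns $-\epsilon$ in $U$ and $+\epsilon$ outside $U$.

Since $y$ is orthogonal to every slice, each one-step update of a slice changes by exactly $\pm\epsilon$ under each action. By Lemma 1, the delayed model lies in $\mathbb M^k(\Pi_{\rm all},\mathcal V;\epsilon)$.

Let $h=-B/2$ on $U$ and $h=B/2$ elsewhere, and recall that $\epsilon=(1-\lambda)B/2$. In the base model, the update of $h$ under staying equals $h$. Its update under the modified jump is
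$$-G+\epsilon+\lambda(2\theta-1)B/2=-B/2 .$$
Its update under any other jump is at most
$$-G-\epsilon+\lambda B/2=-B/2-2\epsilon+\lambda(1-\theta)B\le-B/2,$$
because $\theta\ge\lambda$. So $h$ solves the model's Bellman optimality equation, and the policy that takes jump $\mu$ in $U$ and stays elsewhere is optimal in the model.

In the environment, this policy never leaves $U$ once there and earns $-G$ at every step. Its loss is $G/(1-\lambda)\ge\theta B/(1-\lambda)$. Lemma 1 transfers both its optimality and its loss to the delayed MDPs. $\square$
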